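\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rt}{\mathcal{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\begin{document}
\title{Hidden Lines in Loopy Power Grids:\\ A Sharp Limit on Recovery from Phase Angles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under independent Gaussian injections, the phase angles of a power grid determine its topology if the grid is known to have no three-node cycle, or if the injection variances are known exactly. This article studies the DC power flow model without either assumption, supposing only that each variance is known up to a factor $\rho>1$. Define the strength of a line as its susceptance divided by the geometric mean of the total susceptances at its two ends. Given the exact covariance, thresholding a matrix square root reports no false line and finds every line of strength above $(\rho-1)/(\rho+1)$. We prove that no estimator achieves this with a smaller constant, even if it knows all lines at the substation. The proof constructs a sub-network that can be attached at any bus of any grid and that hides a line of strength arbitrarily close to the threshold. It yields $2^{\Omega(N)}$ topologies on $N$ buses that share one phase angle distribution, have a single substation line, and have degrees and parameters bounded independently of $N$. The ambiguity persists on an open set of parameters, and a variant has arbitrarily nearly equal variances. The sub-network is dense and may also contain much weaker lines. Its size depends on $\rho$ and on the hidden strength in a way that we do not quantify.
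\end{abstract}

\section{Introduction}
The lines in service in a power grid change as breakers open and close, and operators need to know which lines they are. Meters at the buses record voltages, which fluctuate in response to the loads. A substantial literature, surveyed in \cite{tutorial}, recovers the topology from the statistics of these fluctuations. Its guarantees for loopy grids typically either exclude triangles (cycles of three nodes) or require the statistics of the injections. We ask whether such conditions reflect the algorithms that have been tried or a lack of information in the data.

\subsection{Prior Work}
Bolognani et al.\ \cite{bolognani} recover radial grids with a uniform $r/x$ ratio from signs in the inverse covariance of the voltages. Deka, Talukdar, Chertkov and Salapaka \cite{source} show that a sign test recovers every grid without triangles, whatever the injection variances. For grids with triangles they give sufficient conditions, which are simplest for equal variances \cite[Theorems 8--10]{source}. They also recover an arbitrary grid by a matrix square root when the variances are known exactly \cite[Theorem 11]{source}. The journal version \cite{journal} adds noise and change detection, and keeps the same two alternatives. Rayas, Anguluri and Dasarathy \cite{rayas} allow triangles and need few samples, under a known injection covariance and an incoherence condition.

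In \cite{under} the absence of triangles is described as necessary, with reference to examples in which the sign test fails. Such examples leave room for a different estimator. Ambiguities that defeat every estimator are familiar when some buses have no injection and no meter, since Kron reduction then removes them \cite{ipf}. We are not aware of an earlier ambiguity of this kind in which every bus is metered, every injection fluctuates, and the lines at the substation are known.

\subsection{Contribution}
We work in the DC power flow model with independent Gaussian injections, whose variances are known up to a factor $\rho$. We show that
\[
\gamma^*(\rho)=\frac{\rho-1}{\rho+1}
\]
is the exact threshold on line strength above which detection can be guaranteed without false alarms. The upper bound (Theorem~\ref{thm:upper}) is a short extension of the square root method of \cite{source}.

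The main result is the matching lower bound (Theorems~\ref{thm:cell} and~\ref{thm:lower}). We construct a sub-network with two states, one containing a certain line and one lacking it. Wherever it is attached, the two states produce exactly the same distribution of phase angles. The states also differ in susceptances and variances, which the observer does not know exactly, as in \cite{source}. Thus exact recovery is impossible for bounded-degree grids with triangles. It remains impossible if the variances are only approximately equal (Corollary~\ref{cor:uniform}), and the ambiguity carries over to the linear coupled power flow model with a common $r/x$ ratio inside the sub-network (Corollary~\ref{cor:lc}).

Two grids with the same distribution are easy to find if their substation lines may differ. To be attachable elsewhere, the two states must agree on those lines. This imposes as many equations as there are unknown variances, and for radial grids these equations force uniqueness (Theorem~\ref{thm:radial}). Most of our work goes into satisfying them with nonnegative susceptances.

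Our sub-networks are dense, and the threshold concerns individual lines. We claim no lower bound for planar grids, or for grids in which every line is strong.

Section~\ref{sec:model} fixes the model and Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:cells} introduces the sub-networks, which we call cells, and Section~\ref{sec:construct} constructs one. Section~\ref{sec:limits} derives the lower bounds. A small example and conclusions follow in Sections~\ref{sec:example} and~\ref{sec:conclusion}.

\section{Power Grid: Model and Notation}\label{sec:model}
Inequalities between vectors or matrices are entrywise, and $\preceq$ is the positive semidefinite order. A scalar added to a matrix stands for that multiple of the identity. We write $X(i,j)$ for an entry of a matrix $X$.

\textbf{Structure}: The buses are a reference bus $0$ (the substation) and $1,\dots,N$. They form a connected graph. Line $(ij)$ has susceptance $\beta_{ij}>0$, and $\beta_{ij}=0$ if the line is absent. Put $\beta_i=\sum_{j=0}^N\beta_{ij}$. The reduced Laplacian $H$ is the $N\times N$ positive definite matrix with $H(i,i)=\beta_i$ and $H(i,j)=-\beta_{ij}$. Its row sums form the \emph{feed vector} $H\one=(\beta_{10},\dots,\beta_{N0})^T$. Every symmetric matrix with nonpositive off-diagonal entries and positive row sums is a reduced Laplacian. The graph is \emph{complete} if all lines are present, including those at the reference. The lines to be estimated are those between non-reference buses.

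\textbf{DC Power Flow (DC-PF) model}: Injections and phase angles at the non-reference buses satisfy $p=H\theta$.

\textbf{Assumption 1}: The $p_i$ are independent centered Gaussian variables with variances $1/w_i>0$.

With $W=\diag(w_i)$, we call the pair $(H,W)$ a \emph{grid}. The vector $\theta$ is centered Gaussian with inverse covariance $J$, where
\begin{equation}\label{eq:J}
J=HWH,\qquad \theta^TJ\theta=\sum_i w_i\,p_i(\theta)^2 .
\end{equation}
Two grids therefore have the same phase angle distribution exactly when they have the same $J$.

\textbf{Forecasts and strength}: A positive diagonal matrix $\bar W$ is a \emph{$\rho$-forecast} for a grid if $\bar W/\rho\le W\le\bar W$. The \emph{strength} of line $(ij)$ is
\[
\gamma_{ij}=\beta_{ij}/\sqrt{\beta_i\beta_j}\in[0,1).
\]
A line of strength near $1$ accounts for nearly all the susceptance at both of its ends.

\textbf{Square roots}: A real matrix with no eigenvalue in $(-\infty,0]$ has a unique square root with spectrum in the open right half-plane. This root is real, depends smoothly on the matrix, commutes with similarity, and is a polynomial in the matrix \cite{higham}. When $V$ is positive diagonal and $KV$ is such a matrix, define
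\[
\Rt(K,V)=(KV)^{1/2}V^{-1}.
\]
Then $X=\Rt(K,V)$ solves $XVX=K$. If $K$ is block lower triangular, so is $X$, and its diagonal blocks are given by the same formula. If $K$ is symmetric positive definite, then $X=V^{-1/2}(V^{1/2}KV^{1/2})^{1/2}V^{-1/2}$ is the unique symmetric positive definite solution. In particular $H=\Rt(J,W)$, which is \cite[Theorem 11]{source}.

\section{Topology Learning using a Forecast}\label{sec:upper}
Algorithm~\ref{alg} takes the square root with the forecast in place of $W$, and thresholds the resulting strengths.

\begin{algorithm}
\caption{Thresholding the Square Root}\label{alg}
\textbf{Input:} Inverse covariance $J$, factor $\rho\ge1$, $\rho$-forecast $\bar W$\\
\textbf{Output:} A set of lines
\begin{algorithmic}[1]
\State Compute $\bar H=\Rt(J,\bar W)$.
\State Report $(ij)$ if $-\bar H(i,j)\big/\sqrt{\bar H(i,i)\bar H(j,j)}>(\sqrt\rho-1)/(\sqrt\rho+1)$.
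\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every grid and every $\rho$-forecast, Algorithm~\ref{alg} reports no absent line and reports every line with $\gamma_{ij}>\gamma^*(\rho)$.
\end{theorem}
\begin{proof}
Let $A=\bar W^{1/2}H\bar W^{1/2}$ and $\bar A=\bar W^{1/2}\bar H\bar W^{1/2}$. From $\bar H\bar W\bar H=HWH$ we get $\bar A^2=A(W\bar W^{-1})A$, so $A^2/\rho\preceq\bar A^2\preceq A^2$. The square root preserves the order $\preceq$ on positive semidefinite matrices \cite{bhatia}. Hence
\begin{equation}\label{eq:sandwich}
\bar H\preceq H\preceq\sqrt\rho\,\bar H .
\end{equation}
The rest is a form of Wielandt's inequality \cite{horn}. For positive definite $X$, put $c=-X(i,j)/\sqrt{X(i,i)X(j,j)}$ and
\[
G(X)=\sup_{t\ge0}\frac{(e_i-te_j)^TX(e_i-te_j)}{(e_i+te_j)^TX(e_i+te_j)}=\max\Big\{1,\frac{1+c}{1-c}\Big\},
\]
where the equality follows from the inequality of arithmetic and geometric means. The algorithm reports $(ij)$ exactly when $G(\bar H)>\sqrt\rho$. By \eqref{eq:sandwich}, $G(H)/\sqrt\rho\le G(\bar H)\le\sqrt\rho\,G(H)$. An absent line has $G(H)=1$, and a line with $\gamma_{ij}>\gamma^*(\rho)$ has $G(H)>\rho$.
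\end{proof}

\textbf{Note:} Suppose that only an estimate $\hat J$ with $(1-\delta)J\preceq\hat J\preceq(1+\delta)J$ is available. The same proof applies, with $\rho(1+\delta)/(1-\delta)$ in place of $\rho$ in both thresholds.

\section{Cells: Local Ambiguities in a Grid}\label{sec:cells}
A \emph{cell} consists of two grids $(H,W)$ and $(H',W')$ on the same buses, called its first and second \emph{states}, such that
\begin{equation}\label{eq:cell}
HWH=H'W'H',\qquad H\one=H'\one .
\end{equation}

\subsection{Attaching a Cell}
To \emph{attach} a state at bus $c$ of a host grid, add a copy of its non-reference buses and its lines, with $c$ taking the place of its reference bus.

\begin{lemma}\label{lem:attach}
Attaching either state of a cell at a bus of any host grid gives the same phase angle distribution.
\end{lemma}
\begin{proof}
Let $\vartheta$ be the vector of angles at the new buses, measured relative to $\theta_c$. The injections at the new buses are $H\vartheta$, and they contribute $\vartheta^THWH\vartheta$ to the sum in \eqref{eq:J}. The injection at $c$ changes by $-(H\one)^T\vartheta$. All other injections are unchanged. By \eqref{eq:cell} the sum is the same for both states.
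\end{proof}

\subsection{Radial Grids}
The second condition in \eqref{eq:cell} is restrictive, as the next result shows.

\begin{theorem}\label{thm:radial}
If one state of a cell is radial, then the two states coincide.
\end{theorem}
\begin{proof}
Let $(H,W)$ be radial, and use induction on $N$. The matrix $H$ is block diagonal, with one block for each subtree hanging from the reference. The same is then true of $J$ and of $H'=\Rt(J,W')$. We may therefore assume that there is one subtree, so that $H\one=H'\one=\beta e_1$ with $\beta>0$. Then
\[
J\one=\beta w_1He_1=\beta w_1'H'e_1 .
\]
Summing the entries gives $w_1=w_1'$, and hence $He_1=H'e_1$. Subtract $w_1(He_1)(He_1)^T$ from $J$ and delete the first row and column. This shows that the two grids on buses $2,\dots,N$, with bus $1$ as reference, form a cell. They coincide by induction.
\end{proof}

\subsection{Splitting a Bus}
The following operation turns a difference in parameters into a difference in topology. To \emph{split} bus $k$, replace it by $n\ge2$ copies, each with inverse variance $nw_k$. Join each copy to every other bus $l$, including the reference, with susceptance $\beta_{kl}/n$. Join the copies to one another with susceptance $y\ge0$. This leaves $\beta_l$ and $w_l$ unchanged for $l\ne k$. For a cell, define
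\begin{equation}\label{eq:Gamma}
\Gamma_k=\frac{\sqrt{w_k}\,H(k,k)}{\sqrt{w'_k}\,H'(k,k)} .
\end{equation}

\begin{lemma}\label{lem:split}
Splitting bus $k$ into $n$ copies in both states of a cell gives a cell, provided that the two internal susceptances $y,y'\ge0$ satisfy
\begin{equation}\label{eq:split}
\sqrt{w_k}\,(\beta_k+n^2y)=\sqrt{w_k'}\,(\beta_k'+n^2y').
\end{equation}
Such values always exist. If $\Gamma_k>1$, one can take $y=0$ and $y'=(\Gamma_k-1)\beta_k'/n^2>0$. For $n=2$ the new line then has strength $(\Gamma_k-1)/(\Gamma_k+1)$.
\end{lemma}
\begin{proof}
Write the angles at the copies as $\theta_k+\delta_a$ with $\sum_a\delta_a=0$. The injections at the other buses are as before. The injection at copy $a$ is $p_k(\theta)/n+(\beta_k/n+ny)\delta_a$. The quadratic form \eqref{eq:J} of the split grid is therefore
\begin{equation}\label{eq:splitform}
\theta^TJ\theta+\frac{w_k}{n}(\beta_k+n^2y)^2\sum_a\delta_a^2 .
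\end{equation}
Under \eqref{eq:split} it is the same in both states, and the feed vectors also agree. To solve \eqref{eq:split}, start from $y=y'=0$ and increase the smaller side. For $n=2$ the strength of the new line is $y'/(\beta_k'/2+y')$, which has the stated value.
\end{proof}

\section{Construction of a Cell}\label{sec:construct}
Throughout this section fix $1<\Gamma<\rho$. Call a cell \emph{admissible} if
\begin{equation}\label{eq:adm}
1/\rho<w'_l/w_l<\rho\ \text{ for all } l,\qquad \Gamma_k>\Gamma\ \text{ for some } k .
\end{equation}
We construct an admissible cell from three ingredients. A two-bus \emph{core} supplies the large value of $\Gamma_k$, but need not satisfy the condition on feed vectors. A \emph{chain} of further buses restores that condition, provided that certain linear inequalities have no nonzero solution. Three-bus \emph{seeds} remove those solutions. We assemble the ingredients in a limit where the matrices are block triangular, and return from the limit at the end.

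\subsection{Layered Pairs}
Partition the indices into ordered blocks $a=1,2,\dots$. A matrix $R$ is \emph{layered} if it is block lower triangular, its off-diagonal entries are nonpositive, and each diagonal block $R_{aa}$ is symmetric positive definite with negative off-diagonal entries. It is \emph{strict} if all entries of the blocks below the diagonal are negative.

A \emph{layered pair} $(R,W;R',W')$ consists of two layered matrices for the same partition and two positive diagonal matrices, such that
\[
K:=RWR=R'W'R' .
\]
It is strict if both $R$ and $R'$ are. It is admissible if \eqref{eq:adm} holds, with $R,R'$ in place of $H,H'$ in \eqref{eq:Gamma}. Admissibility survives small perturbations. We write $M=RW$ and $M'=R'W'$, with diagonal blocks $M_a$ and $M'_a$.

Each $M_a$ is similar to a positive definite matrix, so $M$ has positive eigenvalues and $R=\Rt(K,W)$. The off-diagonal entries of $M$ are nonpositive, so for $t>0$ the matrix $e^{-tM}$ is nonnegative with positive diagonal blocks. The same holds for $(M-s)^{-1}=\int_0^\infty e^{-t(M-s)}dt$ whenever $s$ is less than every eigenvalue of $M$. By the Perron--Frobenius theorem, the smallest eigenvalue of $M_a$ is simple and has a positive eigenvector. All of this applies to $M'$ as well.

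\textbf{Coupling blocks}: For $a>b$ put $B_{ab}=-R_{ab}$. Block $(a,b)$ of the equation $RWR=K$ reads
\begin{equation}\label{eq:syl}
M_aB_{ab}+B_{ab}M_b^T=-K_{ab}+\sum_{b<c<a}B_{ac}W_cB_{cb}.
\end{equation}
If $Z$ denotes the right side, the unique solution is $B_{ab}=\int_0^\infty e^{-tM_a}Ze^{-tM_b^T}dt$. Now take a list of layered pairs with one block each, and choose any blocks $K_{ab}\le0$ for $a>b$. By induction on $a-b$, these data determine a layered pair, which depends continuously on them. It is strict if all the chosen blocks are negative.

\textbf{Regularity}: Call $(R',W')$ \emph{regular at} a vector $\phi$ if the map $V\mapsto\Rt(K,V)\phi$, defined on positive diagonal matrices near $W'$, has an invertible derivative at $W'$. The next lemma is our test for regularity.

\begin{lemma}\label{lem:test}
Let $R'$ be layered, $K=R'W'R'$ and $g=R'\phi$. Suppose that the diagonal matrix $\dot V$ lies in the kernel of this derivative and vanishes on all blocks before block $a$. Then for every eigenpair $(\mu,\psi)$ of $M'_a$,
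\begin{equation}\label{eq:test}
\sum_{k\in a}\psi(k)\,\dot V(k,k)\,\big[(M'+\mu)^{-1}g\big](k)=0 .
\end{equation}
\end{lemma}
\begin{proof}
Write the derivative of $\Rt(K,V)$ in direction $\dot V$ as $-R'YR'$. The kernel condition is $Yg=0$. Differentiating $\Rt V\Rt=K$ gives $W'R'Y+YM'=\dot V$, so $Y=\int_0^\infty e^{-tW'R'}\dot Ve^{-tM'}dt$. Since $W'R'$ is block lower triangular, the rows of $Y$ before block $a$ vanish. The rows $Y_{a\cdot}$ in block $a$ therefore satisfy $(M'_a)^TY_{a\cdot}+Y_{a\cdot}M'=\dot V_{a\cdot}$. Hence $\psi^TY_{a\cdot}=\psi^T\dot V_{a\cdot}(M'+\mu)^{-1}$. Multiply by $g$.
\end{proof}

\subsection{Obstructions and their Removal}
An \emph{obstruction at} $s\in\mathbb R$ for a layered pair is a vector $u\ne0$ with
\begin{equation}\label{eq:obs}
u^T(s-M)\ \ge\ 0\ \ge\ u^T(s-M').
\end{equation}
A pair is \emph{clear} if it has no obstruction at any $s$. This notion is modelled on Brammer's eigenvector test for controllability with nonnegative inputs \cite{brammer}, although we do not use his theorem.

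If $s$ is less than all eigenvalues of $M$ and $M'$, the two inequalities give $u\le0$ and $u\ge0$. So there is no obstruction at such $s$. Also, \eqref{eq:obs} implies
\begin{equation}\label{eq:obs2}
0\le u^T(s-M)\le u^T(M'-M),
\end{equation}
which forces $s\le\|M\|+\|M'-M\|$. Finally, a limit of unit obstructions is an obstruction. Consequently the values of $s$ at which a pair has an obstruction form a compact subset of $(0,\infty)$, and every layered pair close enough to a clear one is clear.

\begin{lemma}[Seed]\label{lem:seed}
There is a clear layered pair $(A,I;A',W')$ with a single block of size three and $1/\rho<w'_l<\rho$ for all $l$. Its matrix $M'$ has distinct eigenvalues, and its eigenvectors $\psi_1,\psi_2,\psi_3$ make the matrix $[\psi_\alpha(k)^2]$ invertible.
\end{lemma}
\begin{proof}
Let
\[
A=\kappa I+\begin{bmatrix}20&-8&-2\\-8&14&-10\\-2&-10&11\end{bmatrix},\qquad \Lambda=\diag(1,-1,-1).
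\]
The eigenvalues $\mu$ of $A$ are $\kappa$, $\kappa+18$, $\kappa+27$, with eigenvectors $\chi=(1,2,2)$, $(2,1,-2)$, $(2,-2,1)$. Each of the vectors $\Lambda\chi$ has a positive and a negative entry. Since $2\kappa(A+\mu)^{-1}\to I$ as $\kappa\to\infty$, we can fix $\kappa>0$ so that each $\chi^T\Lambda(A+\mu)^{-1}$ also has entries of both signs.

Put $W'=I+\epsilon\Lambda$ and $A'=\Rt(A^2,W')$. For small $\epsilon>0$ this is a layered pair. The statements about $W'$ and the eigenvectors hold by continuity, because the matrix with rows $(1,4,4)$, $(4,1,4)$, $(4,4,1)$ is invertible. Write $M'=A+\epsilon\dot M+O(\epsilon^2)$. From $(M')^2=A^2W'$ we get $A\dot M+\dot MA=A^2\Lambda$, and so
\[
\chi^T\dot M=\mu^2\chi^T\Lambda(A+\mu)^{-1}
\]
has entries of both signs.

Suppose that unit obstructions $u_\epsilon$ at $s_\epsilon$ exist along a sequence $\epsilon\to0$. The $s_\epsilon$ are bounded, so we may assume that $u_\epsilon\to u$ and $s_\epsilon\to s$. By \eqref{eq:obs2}, $u^T(s-A)=0$. Dividing \eqref{eq:obs2} by $\epsilon$ also gives $u^T\dot M\ge0$. But $u$ is a nonzero multiple of some $\chi$, which is a contradiction.
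\end{proof}

The core imitates a pair of buses of which one has almost no injection, a setting close to the Kron reduction ambiguity in \cite{ipf}.

\begin{lemma}[Core]\label{lem:core}
There is an admissible layered pair with a single block of size two, with the following property. If $u$ is an obstruction at $s$, then it is impossible that
\begin{equation}\label{eq:forbid}
u^T(M+s)^{-1}\ \ge\ 0\ \ge\ u^T(M'+s)^{-1}.
\end{equation}
\end{lemma}
\begin{proof}
Choose $r>1$ with $\Gamma<r^2<\rho$, and let
\[
R=\begin{bmatrix}1+\epsilon&-1\\-1&1\end{bmatrix},\qquad W=\diag(\epsilon,1),\qquad W'=\diag(\epsilon/r^2,\,r^2).
\]
With $K=RWR$ we have $\det(KW')=\epsilon^4$. By the Cayley--Hamilton theorem,
\[
R'=\frac{K+\epsilon^2(W')^{-1}}{\sqrt{\tr(KW')+2\epsilon^2}}
\]
satisfies $R'W'R'=K$. It is positive definite and its off-diagonal entry is negative. As $\epsilon\to0$,
\[
R'\to\frac1r\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad M\to\begin{bmatrix}0&-1\\0&1\end{bmatrix},\qquad M'\to\begin{bmatrix}0&-r\\0&r\end{bmatrix},\qquad \Gamma_1\to r^2 .
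\]
Let $v=(2r,1)^T$. Fix $\epsilon>0$ so small that $\Gamma_1>\Gamma$, $M'(2,2)\ge1$, $(M+1)v>0$ and $(M'+1)v>0$. Note that $M(2,2)=1$.

Suppose that an obstruction $u$ at $s$ satisfies \eqref{eq:forbid}. Here $s>0$ and both inverses in \eqref{eq:forbid} are positive, so the two entries of $u$ have strictly opposite signs. If $u(1)>0>u(2)$, the second coordinate of $u^T(s-M')\le0$ forces $s>M'(2,2)$. If $u(1)<0<u(2)$, the second coordinate of $u^T(s-M)\ge0$ forces $s>M(2,2)$. In both cases $s>1$, so $(M+s)v$ and $(M'+s)v$ are positive. Multiplying the two nonzero vectors in \eqref{eq:forbid} by them gives $u^Tv>0$ and $u^Tv<0$, a contradiction.
\end{proof}

For $\sigma>0$, the pair $(\sigma A,I;\sigma A',W')$ also satisfies Lemma~\ref{lem:seed}, and we call it a seed too.

\begin{lemma}\label{lem:clear}
There is a strict, clear, admissible layered pair whose blocks are finitely many seeds followed by the core, and whose matrix $M'$ has distinct eigenvalues.
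\end{lemma}
\begin{proof}
Index the seeds by $h$ and the core by $c$. Give each seed a label $k(h)\in\{1,2\}$. Couple the blocks by \eqref{eq:syl}, with $K_{ch}=-e_{k(h)}\one^T$ and with zero blocks between different seeds. Then different seeds are not coupled in $R$ or $R'$, and
\begin{equation}\label{eq:couple}
M_cB_{ch}+B_{ch}M_h^T=e_{k(h)}\one^T,
\end{equation}
and likewise with primes. The first inequality in \eqref{eq:obs} reads
\begin{equation}\label{eq:blocks}
u_c^T(s-M_c)\ge0,\qquad u_h^T(s-M_h)+u_c^TB_{ch}W_h\ge0\quad\text{for all }h.
\end{equation}
The second is the same with primes and with the inequalities reversed. Seeds are clear, so every obstruction has $u_c\ne0$. Thus $u_c$ is an obstruction for the core. Moreover, an obstruction remains one when any of the seeds are deleted.

Fix $s>0$. For each label $k\in\{1,2\}$ take two seeds. Scale the first so that the smallest eigenvalue of $M_h$ is $s$, and the second so that the smallest eigenvalue of $M'_h$ is $s$. Suppose that the core with these four seeds has an obstruction $u$ at $s$.

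For a seed of the first kind let $\psi>0$ satisfy $M_h\psi=s\psi$. Multiplying \eqref{eq:blocks} by $\psi$ gives $u_c^TB_{ch}W_h\psi\ge0$. Since $M_h^TW_h=W_hM_h$, equation \eqref{eq:couple} gives
\[
B_{ch}W_h\psi=(\one^TW_h\psi)\,(M_c+s)^{-1}e_k .
\]
Hence $u_c^T(M_c+s)^{-1}e_k\ge0$ for both values of $k$. In the same way, the seeds of the second kind give $u_c^T(M'_c+s)^{-1}e_k\le0$. This contradicts Lemma~\ref{lem:core}.

So these four seeds exclude obstructions at $s$, and therefore on an open interval around $s$. Finitely many such intervals cover the compact set on which the core has obstructions. The core together with all the corresponding seeds is clear.

Finally, perturb the scales of the seeds slightly so that $M'$ has distinct eigenvalues, and subtract a small positive number from every entry of every $K_{ab}$ with $a>b$. The pair becomes strict, and it stays clear and admissible.
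\end{proof}

\subsection{Matching the Feed Vectors}
We use two classical results. Stiemke's theorem \cite{stiemke} states that $Px=0$ has a solution $x>0$ unless $u^TP$ is nonnegative and nonzero for some $u$. P\'olya's theorem \cite{polya}, in the case of two variables, states that a polynomial positive on $[0,1]$ has positive coefficients in the basis $\{t^{\ell-j}(1-t)^j\}_{j=0}^\ell$ for all large $\ell$.

\begin{lemma}[Chain]\label{lem:chain}
There are a strict admissible layered pair and a vector $\phi>0$ such that $R\phi=R'\phi>0$ and $(R',W')$ is regular at $\phi$.
\end{lemma}
\begin{proof}
Let $(R_0,W_0;R_0',W_0')$ be the pair from Lemma~\ref{lem:clear}, with $M_0=R_0W_0$ and $M_0'=R_0'W_0'$.

\emph{Step 1: a positive polynomial solution.} For $t\in[0,1]$ let
\[
P(t)=\big[\;t-(1-t)(1+M_0)\;,\;\;-t+(1-t)(1+M'_0)\;\big].
\]
For $t<1$ this equals $(1-t)[\,s-M_0,\,-(s-M_0')\,]$ with $s=t/(1-t)-1$, and $P(1)=[I,-I]$. Since the pair is clear, $u^TP(t)\ge0$ implies $u=0$. Thus $P(t)$ has full row rank, and by Stiemke's theorem its kernel contains a positive vector.

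The matrix $\Pi=\det(PP^T)\,\big(I-P^T(PP^T)^{-1}P\big)$ is a polynomial in $t$. For each $t\in[0,1]$ it is a positive multiple of the orthogonal projection onto $\ker P(t)$. Near each point of $[0,1]$, some constant vector $z$ satisfies $\Pi(t)z>0$. A partition of unity gives a continuous $z(t)$ with $\Pi(t)z(t)>0$ on $[0,1]$. By uniform approximation we can take $z(t)$ to be a polynomial. Write
\[
\Pi(t)z(t)=\begin{bmatrix}b(t)\\b'(t)\end{bmatrix}.
\]
This polynomial vector is positive and lies in $\ker P(t)$ on $[0,1]$. Here, as everywhere, the prime is a label and not a derivative.

\emph{Step 2: a small adjustment.} For each eigenvalue $\mu$ of $M'_0$, let $\psi_\mu$ be an eigenvector, and put
\[
t_\mu=\frac{1+\mu}{2+\mu},\qquad f_\mu=(M'_0+\mu)^{-1}b'(t_\mu)>0 .
\]
The eigenvalues are distinct. So if $\mu$ belongs to the diagonal block $M'_a$, the restriction of $\psi_\mu$ to block $a$ is an eigenvector of $M'_a$. Let $Q_a$ be the square matrix with entries $\psi_\mu(k)f_\mu(k)$, where $\mu$ runs over the eigenvalues of $M'_a$ and $k$ runs over block $a$. We arrange that every $Q_a$ is invertible.

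For the core this is automatic. One eigenvector has entries of the same sign, and the other, being orthogonal to it in the inner product given by $W'_c$, has entries of opposite signs.

For the seeds, observe that $(0,\psi_\mu)\in\ker P(t_\mu)$. By Lagrange interpolation we can change $z(t)$ so that each $b'(t_\mu)$ increases by $\xi_\mu\psi_\mu$, for arbitrary scalars $\xi_\mu$. If these are small, $b$ and $b'$ stay positive. The change adds $\xi_\mu\psi_\mu/(2\mu)$ to $f_\mu$. Thus $\det Q_a$ is a polynomial in the three corresponding $\xi_\mu$, and the coefficient of their product is $\det[\psi_\mu(k)^2/(2\mu)]$. This is nonzero by Lemma~\ref{lem:seed}. A generic small choice of the $\xi_\mu$ therefore works for all seeds.

\emph{Step 3: the chain.} By P\'olya's theorem, for some $\ell\ge1$,
\[
b(t)=\sum_{j=0}^\ell b_j\,t^{\ell-j}(1-t)^j,\qquad b'(t)=\sum_{j=0}^\ell b'_j\,t^{\ell-j}(1-t)^j,
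\]
with all $b_j,b_j'>0$. Put $b_{\ell+1}=b'_{\ell+1}=0$. Comparing coefficients in the kernel equation gives $b_0=b_0'$ and
\begin{equation}\label{eq:rec}
(1+M_0)b_j-b_{j+1}=(1+M_0')b'_j-b'_{j+1},\qquad 0\le j\le\ell .
\end{equation}
Let $F$ be the $\ell\times\ell$ matrix with $1$ on the diagonal, $-1$ just below it, and zeros elsewhere. Let $B=[b_1,\dots,b_\ell]$ and $B'=[b'_1,\dots,b'_\ell]$. Put $\ell$ new blocks of size one, the chain, in front of the old ones:
\[
R=\begin{bmatrix}F&0\\-B&R_0\end{bmatrix},\quad W=I\oplus W_0,\qquad R'=\begin{bmatrix}F&0\\-B'&R'_0\end{bmatrix},\quad W'=I\oplus W'_0 .
\]
For $1\le j\le\ell$, equation \eqref{eq:rec} is column $j$ of $BF+M_0B=B'F+M'_0B'$. Hence $RWR=R'W'R'$, and we have an admissible layered pair.

Let $\phi=(\one,\phi_0)$ with $\phi_0=R_0^{-1}\sum_{j=0}^\ell b_j>0$. Summing \eqref{eq:rec} over $j$ gives $M_0\sum b_j=M_0'\sum b'_j$. Since $M'_0R'_0=M_0R_0$, it follows that $R'_0\phi_0=\sum_{j=0}^\ell b'_j$. Therefore
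\[
R\phi=R'\phi=g:=(e_1,b_0).
\]

\emph{Step 4: regularity.} For $\mu>0$, the vector $(M'+\mu)^{-1}g$ has entry $(1+\mu)^{-j}$ at the $j$th index of the chain. When $\mu$ is an eigenvalue of $M_0'$, its remaining part is
\[
(M'_0+\mu)^{-1}\sum_{j=0}^\ell(1+\mu)^{-j}b'_j=t_\mu^{-\ell}f_\mu .
\]
Suppose that $\dot V\ne0$ is in the kernel of the derivative, and apply Lemma~\ref{lem:test} to the first block on which $\dot V$ does not vanish. For a block of the chain, \eqref{eq:test} has a single term, which is nonzero. For any other block, \eqref{eq:test} contradicts the invertibility of $Q_a$. So $(R',W')$ is regular at $\phi$.

\emph{Step 5: strictness.} It remains to remove the zeros in $g$ and below the diagonal of $F$. Obtain $F_\delta$ by subtracting $\delta>0$ from every entry of $F$ below the diagonal. Let $R_\delta$ be $R$ with $F_\delta$ in place of $F$, and let $\phi_\delta=(F_\delta^{-1}(e_1+\delta\one),\phi_0)$. For small $\delta$, the matrix $R_\delta$ is strict, $\phi_\delta>0$ and $R_\delta\phi_\delta>0$.

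Put $K_\delta=R_\delta WR_\delta$, and consider the equation
\[
\Rt(K_\delta,\,I\oplus V_0)\,\phi_\delta=R_\delta\phi_\delta
\]
in the diagonal unknown $V_0$. The matrix on the left has upper left part $F_\delta$, so the rows of the chain hold for every $V_0$. The invertible derivative in Step~4 is block triangular, because the rows of the chain do not involve $V_0$. Hence the remaining rows have an invertible derivative in $V_0$ at $\delta=0$, $V_0=W_0'$. By the implicit function theorem there is a solution with $V_0\to W_0'$ as $\delta\to0$.

The resulting matrix $\Rt(K_\delta,I\oplus V_0)$ is block lower triangular with symmetric positive definite diagonal blocks. Its upper left part is $F_\delta$, and its other parts are close to $-B'$ and $R'_0$. So it is layered and strict. Admissibility and regularity persist for small $\delta$.
\end{proof}

\subsection{From Layered Pairs to Grids}
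\begin{lemma}\label{lem:grid}
There is an admissible cell in which both states are complete and the second state is regular at $\one$.
\end{lemma}
\begin{proof}
Take the pair and the vector $\phi$ from Lemma~\ref{lem:chain}. Define $R_\eta$ from $R$ by filling in the blocks above the diagonal, with $(R_\eta)_{ba}=\eta^{a-b}R_{ab}^T$ for $a>b$. Let $K_\eta=R_\eta WR_\eta$. At $\eta=0$ these are $R$ and $K$. By regularity and the implicit function theorem, for small $\eta>0$ there are diagonal matrices $V_\eta\to W'$ such that $R'_\eta=\Rt(K_\eta,V_\eta)$ satisfies
\[
R'_\eta\phi=R_\eta\phi>0,\qquad R'_\eta\to R' .
\]
Let $\Phi=\diag(\phi)$, and let $\Delta$ be diagonal with value $\eta^a$ on block $a$. Define
\[
H=\Phi\Delta R_\eta\Phi,\quad \hat W=W\Delta^{-1}\Phi^{-2},\qquad H'=\Phi\Delta R'_\eta\Phi,\quad \hat W'=V_\eta\Delta^{-1}\Phi^{-2}.
\]
Then $H\one=H'\one>0$, and $H\hat WH=H'\hat W'H'=J$ with $J=\Phi\Delta K_\eta\Phi$.

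By the choice of $R_\eta$, the matrix $H$ is symmetric with negative off-diagonal entries. It is thus the reduced Laplacian of a complete grid, and $J$ is symmetric positive definite. Since square roots commute with similarity, for all diagonal $V$ near $V_\eta$ we have
\begin{equation}\label{eq:gauge}
\Rt(J,V\Delta^{-1}\Phi^{-2})=\Phi\Delta\,\Rt(K_\eta,V)\,\Phi .
\end{equation}
Hence $H'=\Rt(J,\hat W')$ is symmetric. Its off-diagonal entries in the diagonal blocks and below them are negative, because $R'_\eta\to R'$ and $R'$ is strict. By symmetry all its off-diagonal entries are negative. So $(H,\hat W)$ and $(H',\hat W')$ form a cell with complete states.

The factors $\Phi$ and $\Delta$ cancel in the ratios $\hat w'_l/\hat w_l$ and in $\Gamma_k$, so the cell is admissible for small $\eta$. The derivative of $V\mapsto\Rt(K_\eta,V)\phi$ at $V_\eta$ is invertible by continuity, and \eqref{eq:gauge} turns this into regularity at $\one$.
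\end{proof}

\section{Limits on Exact Recovery in Grids with Triangles}\label{sec:limits}
\subsection{A Line that Cannot be Detected}
\begin{theorem}\label{thm:cell}
Let $\rho>1$ and $0<\gamma<\gamma^*(\rho)$. There is a cell with the following properties.
\begin{enumerate}
\item[(a)] The second state is complete, and the first lacks exactly one line $(ij)$, which joins two non-reference buses.
\item[(b)] In the second state, $(ij)$ has strength greater than $\gamma$.
\item[(c)] The two states have a common $\rho$-forecast.
\item[(d)] Every grid with the topology of the first state, and with susceptances and variances sufficiently close to it, is the first state of a cell satisfying (a)--(c).
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:grid} with $\Gamma=(1+\gamma)/(1-\gamma)$, which lies in $(1,\rho)$. Split a bus $k$ with $\Gamma_k>\Gamma$ into two copies $i,j$, taking $y=0$. Lemma~\ref{lem:split} gives (a) and (b). The ratios $w_l'/w_l$ lie in $(1/\rho,\rho)$, so $\bar w_l=\max(w_l,w_l')$ gives (c).

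We claim that the second state is still regular at $\one$. It is complete, so Lemma~\ref{lem:test} applies with a single block. Let $\dot V$ be in the kernel of the derivative. The state is invariant under exchanging $i$ and $j$. Hence $e_i-e_j$ is an eigenvector of $M'$, say with eigenvalue $\mu$, and $(M'+\mu)^{-1}H'\one$ has equal positive entries at $i$ and $j$. By \eqref{eq:test}, $\dot V(i,i)=\dot V(j,j)$.

Now let $V$ be near $W'$ with equal entries at $i$ and $j$. By \eqref{eq:splitform} and the uniqueness of the positive definite solution, $\Rt(J,V)$ is obtained by splitting the corresponding solution for the unsplit cell, with a suitable internal susceptance. Splitting divides the row sum at $k$ equally between $i$ and $j$, and preserves the other row sums. Regularity before splitting therefore gives $\dot V=0$, which proves the claim.

Let $(\tilde H,\tilde W)$ be a grid as in (d), and put $\tilde J=\tilde H\tilde W\tilde H$. By the implicit function theorem, $\Rt(\tilde J,V)\one=\tilde H\one$ has a solution $V$ near $W'$. The matrix $\Rt(\tilde J,V)$ is symmetric and close to $H'$, so it is the reduced Laplacian of a complete grid. The strict inequalities behind (b) and (c) persist.
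\end{proof}

\begin{theorem}\label{thm:lower}
Let $\rho>1$ and $0<\gamma<\gamma^*(\rho)$. There is a constant $n_0=n_0(\rho,\gamma)$ with the following property. Take any host grid and any $m$ of its non-reference buses. By adding $n_0$ buses at each of them one obtains $2^m$ grids that have the same phase angle distribution, the same substation lines and a common $\rho$-forecast. Their topologies realize all on/off patterns of $m$ lines, each of which has strength greater than $\gamma$ when present.

If one of these grids is drawn uniformly at random, then every estimator, from any number of phase angle samples, recovers the topology with probability at most $2^{-m}$. On average it misclassifies at least $m/2$ lines.
\end{theorem}
\begin{proof}
Attach the cell of Theorem~\ref{thm:cell} at each of the $m$ buses, choosing the state independently for each. Attaching does not change the strength of $(ij)$. By Lemma~\ref{lem:attach}, changing the state of one copy leaves the distribution unchanged. The samples are therefore independent of the $m$ states, and both bounds follow.
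\end{proof}

\textbf{Remarks:}
\begin{itemize}
\item Let the host be a path of $m$ buses with unit parameters, fed from one end. Then $N=(n_0+1)m$ and there are $2^{N/(n_0+1)}$ indistinguishable topologies. Each has one substation line and maximum degree at most $n_0+2$. All susceptances and variances come from a finite set that does not depend on $N$.
\item Among these grids, $\binom{m}{\lfloor m/2\rfloor}$ have the same number of lines. Knowing that number does not restore identifiability.
\item By Theorem~\ref{thm:cell}(d), the grid with all $m$ lines absent has its $2^m-1$ rivals for a nonempty open set of its parameters. The ambiguity cannot be dismissed as a set of measure zero.
\end{itemize}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give the threshold.

\begin{corollary}\label{cor:sharp}
Let $\rho>1$ and $0<\gamma<1$. Consider estimators that receive $J$, a $\rho$-forecast and the feed vector. There is one that, on every grid, reports no absent line and reports every line of strength above $\gamma$ if and only if $\gamma\ge(\rho-1)/(\rho+1)$. Without a forecast, no $\gamma<1$ suffices.
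\end{corollary}

\subsection{Further Consequences}
Exactly equal variances form a $1$-forecast up to scale, so they determine every topology. Approximately equal variances do not.

\begin{corollary}\label{cor:uniform}
For every $\epsilon>0$ there is a cell whose states have different topologies, such that all variances equal $1$ in the first state and lie between $1/(1+\epsilon)$ and $1+\epsilon$ in the second. Hence there are $2^{\Omega(N)}$ indistinguishable topologies with variances in this range and degrees bounded in terms of $\epsilon$.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:grid} with $\rho=1+\epsilon$ and any $\Gamma\in(1,\rho)$. By regularity and the implicit function theorem, we may perturb the cell so that the variances of the first state are rational. Multiply all variances in both states by a common factor, so that those of the first state become integers $n_l\ge2$. Split every bus $l$ into $n_l$ copies by Lemma~\ref{lem:split}, taking $y=0<y'$ at a bus with $\Gamma_k>1$. The copies have variance $1$ in the first state, and the ratios between the two states are unchanged. For the last claim, attach copies of this cell along a path with unit parameters.
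\end{proof}

Without a bound on degrees, two consistent grids can disagree on almost every pair of buses.

\begin{corollary}\label{cor:dense}
For every $\rho>1$ and all large $N$, there is a cell on $N$ buses, with a common $\rho$-forecast, in which one state has $O(N)$ lines and the other is complete. The implied constant depends only on $\rho$.
\end{corollary}
\begin{proof}
In a fixed cell from Lemma~\ref{lem:grid}, split a bus with $\Gamma_k>1$ into as many copies as needed, taking $y=0$.
\end{proof}

Finally, consider the linear coupled power flow (LC-PF) model of \cite{source}. There $p=H_gv+H\theta$ and $q=Hv-H_g\theta$, where $v$ holds the deviations of the voltage magnitudes and $H_g$ is the reduced Laplacian of the conductances. The pairs $(p_l,q_l)$ are independent centered Gaussian vectors.

\begin{corollary}\label{cor:lc}
Fix $\alpha\ge0$ and a positive definite $2\times2$ matrix $C$. In each state of a cell, let every line have conductance $\alpha$ times its susceptance, and let $(p_l,q_l)$ have covariance $C/w_l$, with that state's value of $w_l$. Then attaching either state to any LC-PF host gives the same joint distribution of voltage magnitudes and phase angles.
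\end{corollary}
\begin{proof}
Let $S=\left[\begin{smallmatrix}\alpha&1\\1&-\alpha\end{smallmatrix}\right]$, and let $x$ collect the magnitudes and angles at the new buses, relative to the bus of attachment. The new buses contribute $x^T\big((SC^{-1}S)\otimes HWH\big)x$ to the quadratic form of the inverse covariance. The injections at the bus of attachment change by $-\big(S\otimes(H\one)^T\big)x$. By \eqref{eq:cell}, both expressions are the same for the two states.
\end{proof}

\section{Numerical Example}\label{sec:example}
The following example, which can be checked by hand, illustrates splitting and the role of the feed vector. Let
\[
H=\begin{bmatrix}45&0&-36\\0&45&-36\\-36&-36&120\end{bmatrix},\qquad
H'=\begin{bmatrix}70&-10&-36\\-10&70&-36\\-36&-36&90\end{bmatrix},
\]
with $W=\diag(512,512,81)$ and $W'=\diag(162,162,256)$. Then
\[
HWH=H'W'H'=144\begin{bmatrix}7929&729&-8190\\729&7929&-8190\\-8190&-8190&17316\end{bmatrix}.
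\]
The non-reference buses form a path in the first grid and a triangle in the second. The pair arises from a two-bus pair with $\Gamma_1=4/3$ by splitting, and line $(12)$ accordingly has strength $1/7$.

The feed vectors, however, are $(9,9,48)$ and $(24,24,18)$. An observer who knows the substation lines can tell the two grids apart, and Lemma~\ref{lem:attach} does not apply. The seeds and the chain of Section~\ref{sec:construct} serve to remove a mismatch of this kind.

\section{Conclusion}\label{sec:conclusion}
In the DC-PF model with independent Gaussian injections, the exact recovery guarantee for grids without triangles cannot be extended to all grids of bounded degree, by any algorithm, once the degree bound is large enough. The guarantee for known variances fails under an arbitrarily small uncertainty $\rho>1$. What remains is the detection, without false alarms, of all lines of strength above $(\rho-1)/(\rho+1)$. Thresholding a matrix square root achieves this, and the constant is optimal.

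Our cells come from compactness and perturbation arguments. We have not bounded their size or the spread of their susceptances. It remains open how small a cell with two different topologies can be, and whether both of its states can be planar. The corresponding threshold for grids in which every line is strong is also open.

\end{document}
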